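# Quadratic termination of conjugate gradient methods with the trust region property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Lu and Wei obtained sufficient descent and a trust region property for a conjugate gradient method by enforcing a test of the form $|\beta_k|\max\{\|g_k\|,\|d_k\|\}\le\tau\|g_{k+1}\|$, with $0<\tau<1$. Their method does not reduce to the linear conjugate gradient method. We ask whether any choice of parameters that passes this test can be finite on quadratics. For exact line searches in exact arithmetic, we prove the following. (i) On every strictly convex quadratic in $n$ variables, suitable parameters reach the minimizer in $O(n\tau^{-1}\log^2(2/\tau))$ iterations, whatever the condition number. (ii) For $n\ge2$, the worst case needs $\Omega(n/\tau)$ iterations, and for small $\tau$ this many are needed even to halve the error. (iii) Given accurate Hessian approximations, a restarted method that passes the test is multi-step quadratically convergent on uniformly convex functions with Lipschitz Hessian. The parameters depend on the Hessian and may be negative. No cheap formula for them is claimed.

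*MSC:* 65K05, 90C30

*Keywords:* Conjugate gradient method; Trust region property; Sufficient descent; Quadratic termination; Steepest descent

## 1. Introduction

A conjugate gradient method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. With exact line searches, the classical choices of $\beta_k$, including that of Polak, Ribière and Polyak (PRP), minimize a strictly convex quadratic in at most $n$ steps [2,3]. This *quadratic termination* underlies their $n$-step quadratic convergence under restarts [4].

Global convergence is easiest to prove when

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|.\tag{1.2}$$

The first inequality is sufficient descent, and the second is known as the trust region property. The first alone is compatible with quadratic termination [5,6]. To secure both, Yuan, Lu and Wei [1] accept the PRP parameter only if

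$$|\beta_k|\le\frac{\tau\|g_{k+1}\|}{\max\{\|g_k\|,\|d_k\|\}},\tag{1.3}$$

where $\tau=1/\mu_2\in(0,1)$ in their notation. Otherwise they use another small parameter. They remark that the result is a memory gradient method, which does not reduce to the linear conjugate gradient method. Safeguards on the length of $d_k$ remain in use; see, e.g., [7].

Is finite termination lost through the particular formula of [1], or through the test (1.3) itself? Call a sequence $\{\beta_k\}$ *admissible* if it satisfies (1.3). Let $N(n,\tau)$ be the least $N$ with the following property: for every strictly convex quadratic on $\mathbb R^n$ and every $x_0$, some admissible sequence with exact line searches reaches the minimizer within $N$ iterations.

There are reasons to expect $N(n,\tau)=\infty$.

- For $\tau=0$ the method is steepest descent, which terminates in one step or never [8,9].
- The conjugate gradient recurrence usually loses termination after a single wrong direction [10].
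- Analyses based on the angle between $d_k$ and $-g_k$ give linear rates that deteriorate with the condition number [11,12].

The positive results known to us give up one of the two constraints. Gradient methods terminate if exact line search is replaced by the reciprocals of the eigenvalues [13], or by special stepsizes in two or three dimensions [14,15]. Mudrik, Kaminer and Khargonekar [16] treat termination as a minimum-time control problem over the span of past gradients, and recover the Krylov dimension. In our problem the stepsize is prescribed, and the only control is one small scalar per iteration.

We show that there are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\tau<1$,

$$c\,\frac n\tau\le N(n,\tau)\le C\,\frac n\tau\log^2\frac2\tau .\tag{1.4}$$

Thus an arbitrarily small trust radius permits termination, at a cost linear in $n$ and independent of the spectrum. We have found no earlier finite bound for $N(n,\tau)$. The proof uses Akaike's description of steepest descent by spectral measures, together with his monotonicity of the variance [8]. As in [13], eigencomponents are removed one at a time.

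Section 2 states the algorithm. Section 3 proves the upper bound and the convergence results. Section 4 gives the examples for the lower bound, and Section 5 concludes.

## 2. Algorithm

Admissible directions are those of the form

$$d_k=-g_k+t_k\frac{\|g_k\|}{\max\{\|g_{k-1}\|,\|d_{k-1}\|\}}\,d_{k-1},\qquad |t_k|\le\tau .\tag{2.1}$$

**Algorithm 1.**

Step 0: Choose $x_0$ and $\tau\in(0,1)$. Set $k:=0$.

Step 1: If $g_k=0$, stop. Otherwise choose a symmetric positive definite matrix $B$, and form the model $g_k^T(x-x_k)+\frac12(x-x_k)^TB(x-x_k)$.

Step 2: Find a shortest list of parameters in $[-\tau,\tau]$, beginning with $0$, for which (2.1) with exact line searches minimizes the model from $x_k$. Let $l$ be its length.

Step 3: Take $l$ iterations on $f$, using (2.1) with this list and a line search. Stop if a gradient vanishes.

Step 4: Set $k:=k+l$ and go to Step 1.

**Remark.** (i) Theorem 3.1 shows that the list in Step 2 exists. Finding it is a finite semialgebraic problem, for which we offer no efficient procedure.

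(ii) Exact line search gives $g_k^Td_{k-1}=0$. Hence $\|d_k\|^2=(1+t_k^2)\|g_k\|^2$, and the maximum in (2.1) is $\|d_{k-1}\|$. With exact line search, every method (1.1) that satisfies (1.2) therefore has the form (2.1), with $\tau=\sqrt{c_2^2-1}$.

(iii) On a quadratic, at most $n$ steepest descent steps determine the Hessian on the Krylov space of $g_0$. So a rule that sees only the iterates and their gradients can terminate in $n+N(n,\tau)$ iterations.

## 3. Properties and convergence analysis

**Lemma 3.1.** *For any line search, (2.1) gives $g_k^Td_k\le-(1-\tau)\|g_k\|^2$ and $\|d_k\|\le(1+\tau)\|g_k\|$.*

**Proof.** Both follow from $\|d_k+g_k\|\le\tau\|g_k\|$. □

Until the end of Theorem 3.1, $f$ is quadratic with Hessian $A\succ0$, and line searches are exact. Decreasing $\tau$ only removes choices, so we assume $\tau\le1/10$. Constants in $O(\cdot)$ are absolute.

A *state* is a unit vector $e$, thought of as the direction of the gradient. Let $\Lambda(e)$ be the set of eigenvalues whose eigenspaces are not orthogonal to $e$. Then $E[\phi]=e^T\phi(A)e$ is a probability average over $\Lambda(e)$. Put

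$$a=a(e)=e^TAe,\qquad b=b(e)=\|(A-aI)e\|.$$

A *single move* is a steepest descent step, and has cost 1. It terminates if $b=0$. Otherwise it gives the state $e^+=(aI-A)e/b$. With $a^+=a(e^+)$ and $b^+=b(e^+)$, we have

$$Ae=ae-be^+,\qquad Ae^+=-be+a^+e^+-r,\qquad r\perp e,e^+,$$

and hence

$$(b^+)^2=b^2+\|r\|^2,\qquad b^2<aa^+ .\tag{3.1}$$

A *double move* with parameter $t\in[-\tau,\tau]$ is a steepest descent step followed by a step (2.1) with $t_k=t$. It has cost 2. Its second direction is parallel to $e^++te$. Put

$$D=(e^++te)^TA(e^++te)=a^+-2tb+t^2a .$$

The new gradient is a positive multiple of $e^+-A(e^++te)/D$, and so of

$$\pi_t(A)e=b\,[(b-ta)(e-te^+)+r],\qquad \pi_t(\lambda)=(\lambda-a)(\lambda-D)-tb\lambda .\tag{3.2}$$

For $t=0$, a double move is two single moves.

A *program* is a finite sequence of moves, and its cost is its number of iterations. No program enlarges $\Lambda$. A program is *reducing* if it makes $\Lambda$ smaller or terminates. A state is *$K$-rigid* if no program of cost at most $K$ is reducing. A *gap* is an open interval between consecutive points of $\Lambda(e)$.

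We shall show that rigidity forces $b$ to grow, and then use a potential to limit how often this can happen.

**Lemma 3.2.** *Let $e$ be $K$-rigid, with $K\ge2$.*

*(i) For each $\lambda\in\Lambda(e)$, the sign of $\pi_t(\lambda)$ is nonzero and constant on $|t|\le\tau$. Moreover $b^+>\tau a/2$.*

*(ii) Every state reached at cost $k<K$ is $(K-k)$-rigid, and its value of $a$ lies in a gap $\Gamma_k$ that depends only on $k$.*

**Proof.** (i) A zero of $\pi_t(\lambda)$ would give a reducing double move. So the signs are constant, and (3.2) gives

$$0<E[\pi_\tau\pi_{-\tau}]=b^2\big[(1-\tau^2)(b^2-\tau^2a^2)+\|r\|^2\big].$$

Thus $(b^+)^2>(1-\tau^2)\tau^2a^2$.

(ii) The first assertion is clear. The value of $a$ is not in $\Lambda(e)$, since otherwise one more single move would be reducing. Now shrink all parameters of the program continuously to zero. The value of $a$ stays in one gap, which is therefore the gap of the $k$th steepest descent iterate. □

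**Lemma 3.3.** *There is an even integer $K_1=O(\tau^{-1}\log(1/\tau))$ such that, for every $K_1$-rigid state, the gaps $\Gamma_0,\dots,\Gamma_{K_1-1}$ are not all equal.*

**Proof.** Suppose that they all equal $(\ell,h)$. Consider any state reached at cost at most $K_1-2$. It has $a,a^+\in(\ell,h)$, so $\pi_0>0$ on $\Lambda$. By Lemma 3.2, $\pi_t>0$ on $\Lambda$ for all $|t|\le\tau$.

*Step 1: distances from the ends of the gap.* From $E[\pi_\tau]=b(b-\tau a)>0$ we get $b>\tau a$. Put $s=a+tb$. For $0<t\le\tau$ we have $\pi_t(a)=-tab<0$ and $\pi_t(s)=-tbD<0$. So the zeros of $\pi_t$ satisfy

$$\ell<\rho_1<a<s<\rho_2<h.$$

Also

$$\pi_t(\ell)=(a-\ell)(a^+-\ell)-tb(2a-\ell)+t^2a(a-\ell).$$

Taking $t=\tau$ in these relations and using $\tau a<b$, we obtain

$$h-a>\tau b>\tau^2a,\qquad (a-\ell)(a^+-\ell)>\tau ab,\qquad a^+-\ell>\tau^2\ell .\tag{3.3}$$

Call a state *regular* if $a-\ell\ge\tau^2\ell$. By (3.3), single moves produce regular states.

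Put $\varepsilon=\tau^2/4$. For $0\le t\le\tau/4$ we have $h-s\ge\frac34(h-a)\ge\varepsilon h$. For $t=\tau/4$ we also have $\pi_t(\ell)\ge\pi_0(\ell)-2tab\ge\pi_0(\ell)/2$ and $\rho_1+\rho_2\le a+a^+$. At a regular state this gives

$$\rho_1-\ell=\frac{\pi_t(\ell)}{\rho_2-\ell}\ge\frac{(a-\ell)(a^+-\ell)}{2(a+a^+-2\ell)}\ge\varepsilon\ell .\tag{3.4}$$

*Step 2: an increasing quantity.* Split a vector as $y=y_-+y_+$, according to $\lambda\le\ell$ and $\lambda\ge h$. Let $E_\pm$ be the spectral averages of the normalized parts, and define

$$T(y)=\frac{\|y_+\|}{\|y_-\|},\qquad V(y)=E_+\big[\log(\lambda-(1-\varepsilon)h)\big]+E_-\big[\log((1+\varepsilon)\ell-\lambda)\big].$$

Consider a double move $e\to e'$, either with $t=0$, or with $t=\tau/4$ and $e$ regular. We claim that

$$\log T(e')+\tfrac12V(e')\ge\log T(e)+\tfrac12V(e)+\log(1+t).\tag{3.5}$$

Put $y=(sI-A)e=b(e^++te)$. Let $q_1$ be the cosine of the angle between $e_+$ and $-y_+$, and $q_2$ that between $y_-$ and $e'_-$. Exact line search gives $e'\perp y$, so

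$$T(e')T(y)\ge q_2.$$

Let $m_\pm=E_\pm[\lambda]$ for the state $e$. Then

$$T(e)^2=\frac{a-m_-}{m_+-a},\qquad (m_+-a)(a-m_-)\le b^2 .\tag{3.6}$$

Moreover $\|y_+\|=\|e_+\|(m_+-s)/q_1$ and $\|y_-\|\ge\|e_-\|(s-m_-)$. Hence

$$T(e)T(y)\le\frac1{q_1}\cdot\frac{m_+-s}{m_+-a}\cdot\frac{a-m_-}{s-m_-}\le\frac1{q_1(1+t)},$$

because one of $m_+-a$ and $a-m_-$ is at most $b$. Thus $T(e')\ge(1+t)q_1q_2T(e)$.

To bound $q_1q_2$, let $p$ and $p'\propto\zeta^2p$ be probability vectors on a finite set of reals, with $\zeta>0$. Write $E,E'$ for their averages. By Chebyshev's association inequality, $(E'-E)\psi\ge0$ whenever $\psi$ and $\zeta$ are monotone in the same sense. If $\psi-\log\zeta$ is also monotone in that sense, then

$$-2\log\sum\sqrt{pp'}\le(E'-E)\log\zeta\le(E'-E)\psi .\tag{3.7}$$

The first inequality follows by normalizing $E\zeta^2=1$ and applying Jensen's inequality to both forms of $\sum\sqrt{pp'}=E\zeta=E'\zeta^{-1}$.

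The passages $e\to y$ and $y\to e'$ multiply the spectral components, up to signs and normalization, by $|\lambda-s|$ and $\pi_t(\lambda)/|\lambda-s|$. On each side of the gap, both factors increase with the distance from the gap. So neither passage decreases either term of $V$. We now apply (3.7) twice.

- On the upper side, apply it to $e\to y$, with $\zeta=\lambda-s$. This is allowed since $s\le(1-\varepsilon)h$.
- On the lower side, apply it to $y\to e'$, with $\zeta=\pi_t(\lambda)/(s-\lambda)$. For $t=\tau/4$ we have $0<-(\log\zeta)'\le1/(\rho_1-\lambda)$, and (3.4) applies. For $t=0$ we have $\zeta=a^+-\lambda$, and (3.3) applies.

This gives $-2\log(q_1q_2)\le V(e')-V(e)$, which proves (3.5).

*Step 3: its range.* By (3.3) and (3.6), $T\le b/(m_+-a)<1/\tau$. At a regular state,

$$m_+-a\le \frac{aa^+}{a-\ell}\le\frac{2h}{\tau^2},$$

so $m_+\le h/\varepsilon$. Therefore

$$\log(\varepsilon^2h\ell)\le V\le\log(2h\ell/\varepsilon).$$

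If $z$ is regular, the cosine between $z_-$ and $(z^+)_-$ is at least $(a-\ell)/a\ge\tau^2/2$. Since $z\perp z^+$, it follows that $T(z^+)\ge\tau^3/2$.

Now make two single moves, followed by $I$ pairs of double moves with parameters $\tau/4$ and $0$. Each pair begins and ends at a regular state, so (3.5) gives

$$I\log(1+\tau/4)\le\log(2/\tau^4)+\tfrac12\log(2/\varepsilon^3).$$

Take the least $I$ that violates this inequality, and put $K_1=4I+4$. □

**Lemma 3.4.** *Let $J=\lceil1/\tau\rceil$ and $K_2=K_1+2J+2$. There is an absolute constant $\eta>0$ such that every $K_2$-rigid state $e_0$ leads, at cost at most $K_2$, to a state with $b\ge(1+\eta)b(e_0)$.*

**Proof.** Let $\omega>0$ be a small absolute constant, and put $\eta=\omega^2/10$. Scale $A$ so that $b(e_0)=1$. Suppose that $b<1+\eta$ at every state reached at cost at most $K_2$. To each state attach

$$\bar a=(a+a^+)/2,\qquad Z=(a^+-a)/2,\qquad z=Z+ib\in\mathbb C .$$

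*Step 1: one double move.* Let $e$ be reached at cost at most $K_2-2$, and suppose $b\ge1-2\omega^2$. Consider the double move $e\to e'$ with $t=\tan\theta$, where $|\theta|\le\omega/(2J)$. Primes refer to $e'$.

By (3.1), $\|r\|=O(\omega)$. Since $|t|\le\omega\tau$, Lemma 3.2(i) gives $\sigma:=b-ta=1+O(\omega)$. Put

$$u=\cos\theta\,e^++\sin\theta\,e,\qquad v=\cos\theta\,e-\sin\theta\,e^+,\qquad \tilde r=r\cos\theta,\qquad p=-u^TAv .$$

Direct calculation gives

$$a(u)+a(v)=2\bar a,\qquad \tfrac12(a(u)-a(v))+ip=\exp(2i\theta)z,$$

$$Au=a(u)u-pv-\tilde r,\qquad Av=a(v)v-pu+t\tilde r .$$

By (3.2), $e'$ is a positive multiple of $\sigma v+\tilde r$. Since $e'\perp u$,

$$b'\ge\hat p:=-u^TAe'=\frac{p\sigma+\|\tilde r\|^2}{\sqrt{\sigma^2+\|\tilde r\|^2}} .$$

Thus $p\le1+O(\omega^2)$. The same holds with $-\theta$ in place of $\theta$, and the two values of $p$ add up to $2b\cos2\theta$. So $p=1+O(\omega^2)$. Using $\sqrt{\sigma^2+\|\tilde r\|^2}\le\sigma+\|\tilde r\|^2/(2\sigma)$, we get

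$$\chi:=b'-p\ge\hat p-p\ge\|r\|^2/3 .\tag{3.8}$$

We need an elementary estimate. Let $x,y$ be unit vectors orthogonal to a unit vector $w$, at an acute angle $\psi$. Put $\Delta(x)^2=b(x)^2-(w^TAx)^2$. Then

$$|a(x)-a(y)|\le(\Delta(x)+\Delta(y))\tan\psi .\tag{3.9}$$

Indeed, $(a(x)-a(y))\cos\psi=x^T(A-a(y)I)y-y^T(A-a(x)I)x$. The two terms are bounded in modulus by $\Delta(y)\sin\psi$ and $\Delta(x)\sin\psi$.

Apply (3.9) twice.

- For $(w,x,y)=(u,v,e')$, we have $\tan\psi=\|\tilde r\|/\sigma$, $\Delta(v)=|t|\,\|\tilde r\|$ and $\Delta(e')^2=b'^2-\hat p^2$. All three of $\tan\psi,\Delta(v),\Delta(e')$ are $O(\sqrt\chi)$.
- For $(w,x,y)=(e',u,(e')^+)$, we have $\cos\psi=\hat p/b'$, so $\tan\psi=O(\sqrt\chi)$. Also $\Delta(u)\le\|\tilde r\|$ and $\Delta((e')^+)=\|r'\|$.

It follows that

$$z'=\exp(2i\theta)z+i\chi+\xi,\qquad \bar a'=\bar a+\xi^*,\tag{3.10}$$

with real $\xi,\xi^*=O(\chi+\|r'\|^2)$.

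*Step 2: two programs.* Make $J$ double moves with $\theta=\pm\omega/(2J)$, keeping the sign fixed. Then make $K_1/2$ double moves with $\theta=0$. Call the states $e_j$. Let $\Theta_j$ be twice the sum of the first $j$ angles, so that $|\Theta_j|\le\omega$.

As long as the earlier states have $b\ge1-2\omega^2$, we can iterate (3.10) and take imaginary parts. The error $\xi_\nu$ is multiplied by $\sin(\Theta_j-\Theta_{\nu+1})$. This factor vanishes for $\nu=j-1$, and has modulus at most $\omega$ otherwise. For $\nu<j-1$, (3.8) gives $\xi_\nu=O(\chi_\nu+\chi_{\nu+1})$. Hence

$$b_j\ge\cos\Theta_j+Z_0\sin\Theta_j+\tfrac12\sum_{\nu<j}\chi_\nu .\tag{3.11}$$

First choose the sign with $Z_0\theta\ge0$. Then (3.11) keeps $b_j\ge\cos\omega$, so it holds throughout. At $j=J$ it gives $|Z_0|\sin\omega\le\eta+\omega^2/2$, whence $|Z_0|\le2\omega/3$. With this bound, (3.11) keeps $b_j\ge1-2\omega^2$ for the other sign as well.

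For both signs, (3.11) now gives $\sum\chi_\nu=O(\omega^2)$. For $j\ge J$, (3.10) therefore yields

$$\bar a_j=\bar a_0+O(\omega^2),\qquad Z_j=Z_0\cos\omega\mp\sin\omega+O(\omega^2).$$

So the two programs place $a(e_j)=\bar a_j-Z_j$ on opposite sides of $\bar a_0$. They do the same for $a^+(e_j)=\bar a_j+Z_j$. By Lemma 3.2(ii), $\bar a_0\in\Gamma_k$ for all $2J\le k\le2J+K_1+1$. The steepest descent iterate with index $2J$ then contradicts Lemma 3.3. □

We now introduce the potential. Put $M=\tau^{-2}\ge100$. For a set $\Lambda$ of eigenvalues, define

$$\Phi_\Lambda(x)=\frac1{\log M}\int_{U\cap[x,\infty)}\frac{dy}y,\qquad U=\bigcup_{\lambda\in\Lambda}[\lambda/M,\lambda M].$$

Write $\Phi(e)=\Phi_{\Lambda(e)}(a(e))$. The function $\Phi_\Lambda(x)$ is nonincreasing in $x$, is nondecreasing in $\Lambda$, and lies in $[0,2|\Lambda|]$. Moreover,

$$\Phi_\Lambda(x/M)\le\Phi_\Lambda(x)+1,\qquad \Phi_\Lambda(y)\le\Phi_\Lambda(x)+2\ \text{ if }\ (y,x)\cap\Lambda=\emptyset .\tag{3.12}$$

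**Lemma 3.5.** *Let $b(e)>0$. Either $\Phi_{\Lambda(e)}(a^+)\le\Phi(e)+4$, or some reducing double move gives a state $e'$ with $\Phi(e')\le\Phi(e)+1$.*

**Proof.** If $\Lambda(e)$ does not meet $(Ma^+,a/M)$, then (3.12) gives the first alternative.

Otherwise scale $A$ so that $a=1$, and take $\lambda\in\Lambda(e)$ in this interval. For $t=-s$ we have

$$D=a^++2sb+s^2,\qquad\pi_{-s}(\lambda)=(1-\lambda)(D-\lambda)+sb\lambda .$$

The last expression is negative at $s=0$ and positive at $s=\tau$. Choose a zero $s$; the corresponding double move is reducing. At this zero, $D<\lambda$ and $\lambda-D=sb\lambda/(1-\lambda)\le\lambda/2$, because $sb\le D/2$. Hence $4a^+\le D\le1/100$.

The new gradient is parallel to $e^+-y$, where $y=A(e^+-se)/D$. Taking the component of $y$ along $e$ gives

$$D^2\|y\|^2\ge(b+s)^2\ge D-a^+\ge3D/4 .$$

So $\|y\|^2\ge75$. By the Cauchy–Schwarz inequality, $y^TAy\ge D\|y\|^4\ge\frac34\|y\|^2$. Since $a^+\le1$, the triangle inequality gives

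$$\sqrt{a(e')}\ge\frac{\sqrt3\|y\|/2-1}{\|y\|+1}\ge\frac12 .$$

Now (3.12) proves the second alternative. □

**Theorem 3.1.** *Let $f$ be a strictly convex quadratic, let $0<\tau<1$, and suppose that $g_0$ has components in $m$ distinct eigenspaces of the Hessian. With exact line searches, some admissible sequence reaches the minimizer in at most $Cm\tau^{-1}\log^2(2/\tau)$ iterations, where $C$ is an absolute constant.*

**Proof.** As before, we may assume $\tau\le1/10$. Put

$$R=\Big\lceil\frac{\log(4M/\tau)}{\log(1+\eta)}\Big\rceil,\qquad K_3=RK_2+3,\qquad\Psi(e)=\Phi(e)+19|\Lambda(e)| .$$

We show that, from every state $e$, some program of cost at most $K_3+3$ either terminates or lowers $\Psi$ by at least $1/2$. This suffices, since $0\le\Psi\le21m$ and $K_3=O(\tau^{-1}\log^2(1/\tau))$.

Assume that no program of this cost terminates, and write $\Lambda=\Lambda(e)$.

*Case 1: $e$ is $K_3$-rigid.* One single move gives $b>\tau a(e)/2$. Then $R$ applications of Lemma 3.4 give $b\ge2Ma(e)$. By (3.1), the resulting state or its successor is a state $\tilde e$ with $\tilde a:=a(\tilde e)\ge2Ma(e)$.

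If some $\lambda\in\Lambda$ lies in $[\tilde a/2,2\tilde a]$, put $e^*=\tilde e$. Otherwise $\tilde a$ lies in a gap $(\ell,h)$ with $\ell<\tilde a/2$ and $h>2\tilde a$. Since $E[(\lambda-\ell)(\lambda-h)]\ge0$ at $\tilde e$, we have

$$b(\tilde e)^2\ge(\tilde a-\ell)(h-\tilde a)\ge\tilde ah/4 .$$

By (3.1), $a(\tilde e^+)\ge h/4$. In this case put $e^*=\tilde e^+$ and $\lambda=h$.

In both cases $[\lambda/M,\lambda/4]\subset[a(e),a(e^*)]$. So $\Phi$ falls by at least $\log(M/4)/\log M\ge1/2$.

*Case 2: $e$ is not $K_3$-rigid.* It is enough to find a reducing program of cost at most $K_3+3$ that raises $\Phi$ by at most 18. Let $k\le K_3$ be the least cost of a reducing program. Let $a_0,a_1,\dots$ be the values of $a$ along steepest descent from $e$. We may assume that

$$\Phi_\Lambda(a_j)\le\Phi(e)+8\quad\text{for some }j\in\{k,k+1\}.\tag{3.13}$$

Indeed, if $k\le2$, apply Lemma 3.5 to the first $k$ single moves. This either proves (3.13) or gives the required program. If $k>2$, then $e$ is 2-rigid. Lemma 3.2(i) and (3.1) then give $\max\{a_k,a_{k+1}\}>\tau a_0/2\ge a_0/M$, and (3.13) follows from (3.12).

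Take a reducing program of cost $k$, and multiply all its parameters by $s\in[0,1]$. Let $y(s)$ be its final state, which depends continuously on $s$. The set of $s$ with $\Lambda(y(s)^{++})\ne\Lambda$ is closed and contains 1. Let $s_*$ be its least element, and put $y=y(s_*)$.

For $s<s_*$, neither $a(y(s))$ nor $a^+(y(s))$ belongs to $\Lambda$. Hence no point of $\Lambda$ lies strictly between $a_k$ and $a(y)$, or strictly between $a_{k+1}$ and $a^+(y)$. By (3.12) and (3.13), one of $y$ and $y^+$ has $\Phi\le\Phi(e)+10$.

From that state, at most two single moves lead to $y^{++}$. Apply Lemma 3.5 to each. If its second alternative occurs, use the reducing double move instead and stop. Otherwise we reach $y^{++}$. Either way, the program is reducing, costs at most $k+3$, and ends with $\Phi\le\Phi(e)+18$. □

We turn to general functions. The first result follows as in [1, Theorem 3.1].

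**Theorem 3.2.** *Let $f$ be bounded below with Lipschitz gradient, and let Algorithm 1 use the weak Wolfe–Powell line search. Then the algorithm stops at a stationary point, or $\|g_k\|\to0$.*

**Proof.** Under these assumptions, Zoutendijk's condition [17] states that $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$. By Lemma 3.1, $\sum\|g_k\|^2<\infty$. □

**Theorem 3.3.** *Suppose that $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and that $\nabla^2f$ is Lipschitz. Let Algorithm 1 use exact line searches, and matrices $B$ with $\|B-\nabla^2f(x_k)\|\le C_0\|g_k\|$ for a fixed $C_0$. If it does not stop, then $x_k$ converges to the minimizer $x^*$, and all sufficiently late cycles satisfy*

$$\|x_{k+l}-x^*\|\le C_1\|x_k-x^*\|^2,\qquad l\le N(n,\tau),$$

*where $C_1$ does not depend on the cycle.*

**Proof.** By Lemma 3.1, each iteration lowers $f$ by at least a fixed multiple of $\|g_k\|^2$. So $x_k\to x^*$.

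Renumber a late cycle to begin at $x_0$, and put $\epsilon=\|x_0-x^*\|$. Let hats denote the run on the model. Constants in this proof may depend on $f$, $C_0$, $n$ and $\tau$.

Both runs stay within $O(\epsilon)$ of $x^*$. In that ball $\nabla^2f=B+O(\epsilon)$. Hence

$$\|g_j-\hat g_j\|=O(\|x_j-\hat x_j\|+\epsilon^2),\qquad\|\hat x_l-x^*\|=O(\epsilon^2).$$

The unit directions satisfy $u_j=(-g_j/\|g_j\|+t_ju_{j-1})/\sqrt{1+t_j^2}$. Put $\Delta_0=0$ and

$$\Delta_j=\|x_j-\hat x_j\|+\|\hat g_j\|\,\|u_{j-1}-\hat u_{j-1}\| .$$

Then $\|\hat g_j\|\,\|u_j-\hat u_j\|\le2\|g_j-\hat g_j\|+\Delta_j$.

The two steps are $-u_ju_j^Tg_j/(u_j^TBu_j+O(\epsilon))$ and $-\hat u_j\hat u_j^T\hat g_j/(\hat u_j^TB\hat u_j)$. They therefore differ by $O(\Delta_j+\epsilon^2)$. Since also $\|\hat g_{j+1}\|=O(\|\hat g_j\|)$, we obtain $\Delta_{j+1}=O(\Delta_j+\epsilon^2)$. As $l\le N(n,\tau)$, this gives $\Delta_l=O(\epsilon^2)$. □

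## 4. Worst-case examples

On a quadratic, $g_k=P_k(A)g_0$ for a polynomial $P_k$ with $P_k(0)=1$ and degree at most $k$. So $N(n,\tau)\ge n$, which proves the lower bound in (1.4) when $\tau$ is bounded away from zero.

For small $\tau$, we hide the eigenvalues at rapidly decreasing amplitudes. A new one becomes dominant every $\Theta(1/\tau)$ iterations. Each such change restores the steepest descent zigzag faster than admissible parameters can disturb it.

**Theorem 4.1.** *There are absolute constants $\gamma,\tau_1>0$ with the following property. For every $n\ge2$ and $0<\tau\le\tau_1$, there are a strictly convex quadratic on $\mathbb R^n$ and a point $x_0$ such that every admissible sequence, with exact line searches, satisfies*

$$f(x_k)-f(x^*)>\tfrac12\big(f(x_0)-f(x^*)\big)\qquad\text{for all }k\le\gamma(n-1)/\tau .$$

**Proof.** Choose $\delta$ small, then $\gamma$ small in terms of $\delta$, and then $\tau_1$ small in terms of both. Below, $C$ and the constants in $O(\cdot)$ do not depend on these choices, on $n$, or on $k$. Put $P=\gamma/\tau$, and let

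$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1}),\qquad \lambda_0=0,\qquad g_0(0)=1,$$

$$\lambda_j=e^{\delta j},\qquad g_0(j)=e^{-\delta Pj(j-1)/2}\qquad(j\ge1).$$

We shall make $\lambda_0$ positive at the end. With $w_k=-d_k$, the iteration reads

$$\rho_k=\frac{w_k^TAw_k}{\|g_k\|^2},\qquad g_{k+1}=g_k-\frac{Aw_k}{\rho_k},\qquad w_{k+1}=g_{k+1}+\beta_kw_k .$$

On the index set $U_k=\{j\ge1:\lambda_j\ge1.3\rho_i\text{ for all }i<k\}$, define

$$L_k(j)=\log g_0(j)+\sum_{i<k}\log(\lambda_j/\rho_i-1).$$

Let $J_k$ maximize $L_k$, and let $W_k=\{j\ge1:|j-J_k|\le1\}$. Split $g_k=p_k+h_k$, where $h_k$ is the part on $W_k$. Put $S_k=\|h_k\|^2/\|p_k\|^2$ and $X_k=\log S_k$.

We prove by induction, for $k\le(n-1)P$, that $|X_i|\le1/6$ for $i\le k$, and that for $i<k$

$$0.45\le\rho_i/\lambda_{J_i}\le0.55,\qquad|\beta_i|\le2\tau,\qquad\|p_{i+1}\|=(1+O(\tau))\|p_i\| .\tag{4.1}$$

At the start, $J_0=1$ and $X_0=O(\tau)$. Steps 1 and 2 use only the first two bounds in (4.1).

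*Step 1: the dominant index.* The function $x\mapsto\log(e^x/\rho-1)$ is increasing and concave. So the second differences of $L_k$ are at most $-\delta P$, and

$$L_k(j)\le L_k(J_k)-\delta P|j-J_k|/2\qquad(j\in U_k\setminus W_k).\tag{4.2}$$

Inductively, $J_{k-1}\in U_k$. On $j\ge J_{k-1}$, the increasing function $L_k-L_{k-1}$ has increments at most $3\delta$. With (4.2) at time $k-1$, this gives $J_k-J_{k-1}\in\{0,1\}$. We claim that

$$k/P\le J_k\le k/P+1+2/\delta .\tag{4.3}$$

Write $J=J_k$. The lower bound is clear if $J=n-1$. Otherwise it follows from $0\ge L_k(J+1)-L_k(J)\ge-\delta PJ+\delta k$.

If $J\ge2$, then $J-1\in U_k$. The inequality $L_k(J)\ge L_k(J-1)$ and concavity give

$$P(J-1)\le\sum_{i<k}\frac{\lambda_{J-1}}{\lambda_{J-1}-\rho_i}\le k+2\sum_{i<k}e^{\delta(J_i-J)} .$$

At a first violation of the upper bound in (4.3), we would have $J_i-J\le(i-k)/P$. The last sum would then be at most $P/\delta$, a contradiction. This proves (4.3), and hence

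$$\lambda_{J_i}/\lambda_{J_k}\le10\,e^{-\delta(k-i)/P}\qquad(i\le k).\tag{4.4}$$

*Step 2: components in $U_k$.* Fix $j\in U_k$, and put $r_i=w_i(j)/g_i(j)$. Then $r_0=1$ and

$$r_{i+1}=1+\frac{\beta_ir_i}{1-r_i\lambda_j/\rho_i} .$$

Since $\lambda_j/\rho_i\ge1.3$, induction gives $|r_{i+1}-1|\le17\tau\rho_i/\lambda_j$. Also $|g_{i+1}(j)/g_i(j)|=r_i\lambda_j/\rho_i-1$. By (4.4),

$$\big|\log|g_k(j)|-L_k(j)\big|\le C\tau\sum_{i<k}\rho_i/\lambda_j\le C\gamma/\delta\le1 .$$

Together with (4.2), this yields

$$|g_k(j)|+|w_k(j)|\le Ce^{-\delta P|j-J_k|/2}\|g_k\|\qquad(j\in U_k\setminus W_k).\tag{4.5}$$

*Step 3: the other components.* Let $j\in U_i\setminus U_{i+1}$ with $i<k$. Then $\lambda_j<0.72\lambda_{J_i}$. So (4.5) applies to $j$ at time $i$, and $\lambda_j/\rho_\nu\le2$ for $i\le\nu<k$. By the recurrence, the quantity

$$|g_\nu(j)|+2|w_\nu(j)-g_\nu(j)|$$

grows by a factor of at most $1+4\tau$ in each of these iterations.

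The induction hypothesis also gives $\|g_i\|\le Ce^{C\tau(k-i)}\|g_k\|$. We sum over $j$ and $i$, using (4.4) and $C\tau\le\delta/(2P)$. Adding the terms in (4.5), we obtain

$$\sum_{j\notin W_k}\frac{\lambda_j}{\lambda_{J_k}}\big(|g_k(j)|+|w_k(j)|\big)\le\frac{CP}\delta e^{-\delta P/2}\|g_k\|\le\tau\|g_k\| .\tag{4.6}$$

*Step 4: the next iteration.* Let $m_k$ and $m_k^2v_k$ be the mean and variance of $\lambda_j$ under weights proportional to $h_k(j)^2$. Then $|\log(m_k/\lambda_{J_k})|\le\delta$ and $v_k=O(\delta^2)$. From (4.6) and $\|w_k-g_k\|\le\tau\|g_k\|$, we get

$$\rho_k=m_k\Big(\frac{S_k}{1+S_k}+O(\tau)\Big),\qquad g_{k+1}=p_k+(I-A/\rho_k)h_k+O(\tau)\|g_k\| .$$

Since $|X_k|\le1/6$, the first bound in (4.1) holds for $i=k$. Also $\|g_{k+1}\|\le2\|g_k\|$, which gives the second.

Steps 1 and 2 therefore apply at time $k+1$. By (4.5), any component that enters or leaves $W_k$ has size $O(\tau)\|g_k\|$. Thus

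$$p_{k+1}=p_k+O(\tau)\|g_k\|,\qquad h_{k+1}=(I-A/\rho_k)h_k+O(\tau)\|g_k\| .$$

This gives the third bound in (4.1). Taking norms, we find

$$X_k+X_{k+1}=H_k+O(\tau),\qquad H_k:=\log\big(1+v_k(1+S_k)^2\big)=O(\delta^2).\tag{4.7}$$

On $W_k$, the reweighting factors $(\lambda_j/\rho_k-1)^2$ are bounded below, agree up to a factor $1+O(\delta)$, and are $O(1/m_k)$-Lipschitz in $\lambda_j$. Hence

$$v_{k+1}=(1+O(\delta))v_k+O(\tau),\qquad\log(m_{k+1}/m_k)=O(v_k+\tau).\tag{4.8}$$

*Step 5: the zigzag persists.* For $i<k$, (4.7) gives $X_{i+2}-X_i=H_{i+1}-H_i+O(\tau)$.

- If $X_i\ge1/12$, then $(1+S_i)^2>4.3$ and $(1+S_{i+1})^2\le4$.
- If $X_i\le-1/12$, then $(1+S_i)^2<3.7$ and $(1+S_{i+1})^2\ge4$.

In both cases, (4.8) gives

$$|X_{i+2}|\le|X_i|-v_i/4+C\tau .\tag{4.9}$$

Suppose that $|X_{k+1}|>1/6$. Let $k_0$ be the least index of the same parity as $k+1$ such that $|X_i|\ge1/12$ for $i=k_0,k_0+2,\dots,k+1$. Both $X_0$ and $X_1$ are $O(\delta^2+\tau)$, and so is each difference $X_{i+2}-X_i$. Hence $|X_{k_0}|\le1/8$.

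Put $x=\tau(k+1-k_0)$. Summing (4.9) over $i=k_0,k_0+2,\dots,k-1$ gives

$$\frac1{24}+\frac14\sum v_i\le Cx .$$

So $x$ is bounded below by a positive absolute constant. By (4.8), also $\log(m_{k+1}/m_{k_0})=O(x)$. On the other hand, (4.3) gives

$$\log(m_{k+1}/m_{k_0})\ge\delta x/\gamma-3 .$$

These bounds are incompatible when $\gamma/\delta$ is small. This completes the induction.

*Step 6: making $A$ positive definite.* We have shown that the first $\lfloor(n-1)P\rfloor$ iterations are well defined for all parameters, with $g_k(0)=1$. The parameters range over a compact cube. Hence, for all sufficiently small $\lambda_0>0$, we have $g_k(0)\ge0.9$ for every choice of parameters and every $k\le(n-1)P$. For $f(x)=\frac12x^TAx$ and $x_0=A^{-1}g_0$, it follows that

$$\frac{f(x_k)}{f(x_0)}\ge\frac{0.81/\lambda_0}{1/\lambda_0+2}>\frac12 .\qquad\square$$

Theorems 3.1 and 4.1, together with $N(n,\tau)\ge n$, prove (1.4).

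## 5. Conclusions

The test of Yuan, Lu and Wei does not rule out quadratic termination. With exact line searches, every positive radius $\tau$ permits termination in $O(n\tau^{-1}\log^2(2/\tau))$ iterations, uniformly in the spectrum. For $n\ge2$, no admissible rule can improve the worst-case order $n/\tau$, even with full knowledge of the problem. Under the assumptions of Theorem 3.3, the same test also permits multi-step quadratic convergence.

Three questions remain open. The first is whether the factor $\log^2(2/\tau)$ can be removed. The second is whether the upper bound holds with nonnegative parameters only. The third is whether an inexpensive formula for $\beta_k$ can attain it.

## References

[1] G. Yuan, X. Lu, Z. Wei, A conjugate gradient method with descent direction for unconstrained optimization, J. Comput. Appl. Math. 233 (2009) 519–530.

[2] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Stand. 49 (1952) 409–436.

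[3] E. Polak, G. Ribière, Note sur la convergence de méthodes de directions conjuguées, Rev. Française Informat. Recherche Opérationnelle 3 (16) (1969) 35–43.

[4] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms, SIAM J. Numer. Anal. 9 (1972) 248–259.

[5] W.W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. 16 (2005) 170–192.

[6] L. Zhang, W. Zhou, D. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, IMA J. Numer. Anal. 26 (2006) 629–640.

[7] M. Kimiaei, S. Babaie-Kafaki, Safeguarded learning-assisted nonlinear conjugate gradient methods, arXiv:2611.25707, 2026.

[8] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1–16.

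[9] G.E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, Numer. Math. 11 (1968) 57–76.

[10] M.J.D. Powell, Some convergence properties of the conjugate gradient method, Math. Program. 11 (1976) 42–49.

[11] E. de Klerk, F. Glineur, A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185–1199.

[12] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530, 2023.

[13] Y.L. Lai, Some properties of the steepest descent method, Acta Math. Appl. Sinica 4 (1981) 106–116 (in Chinese).

[14] Y.-X. Yuan, A new stepsize for the steepest descent method, J. Comput. Math. 24 (2006) 149–156.

[15] Y. Xie, J.-P. Liu, C. Sun, Y.-X. Yuan, New gradient methods with 3-dimensional quadratic termination, arXiv:2602.13141, 2026.

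[16] L. Mudrik, I. Kaminer, P.P. Khargonekar, First-order optimization as minimum-time control, arXiv:2608.13915, 2026.

[17] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (Ed.), Integer and Nonlinear Programming, North-Holland, Amsterdam, 1970, pp. 37–86.
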